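# Below the threshold from the ergodic phase: rigorous results for the spherical mixed $p$-spin model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamical mean-field equations for gradient descent in spherical mixed $p$-spin models, started from equilibrium at temperature $T$. Folena, Franz and Ricci-Tersenghi found numerically that the energy can fall below the Cugliandolo–Kurchan threshold even when $T$ exceeds the mode-coupling temperature $T_{\rm MCT}$. We prove this in three settings. The first is their $(3+4)$-spin model, for $T_{\rm MCT}\approx0.8052\le T\le0.807$. The second is every sufficiently small mixed perturbation, of bounded degree, of a pure model with $p\ge3$, in a window above $T_{\rm MCT}$. The third is a fixed mixture with $T_{\rm MCT}<1$ to which we add $q^p$ with $p\to\infty$; here we cover the whole predicted onset window. For every finite mixture of degree at least three, we also prove a sharp transition between state following and marginal relaxation. Finally, above $T_{\rm MCT}$ the overlap with the initial condition can stay bounded away from zero only if the response to that condition does not tend to zero. In the three settings, this excludes every aging solution with weak long-term memory and a nondecreasing fluctuation-dissipation ratio. We do not prove that memory persists above $T_{\rm MCT}$.

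## I. Introduction

A basic way to probe a rugged landscape is to equilibrate at temperature $T$ and then descend to a local minimum. In simulated liquids, the energy of this inherent structure starts to decrease at an onset temperature above $T_{\rm MCT}$ [1]. In optimization, the same experiment asks whether a warm start that is easy to sample can improve gradient descent.

The pure spherical $p$-spin model suggests that it cannot. Its solution by Cugliandolo and Kurchan (CK) [2] has three features. (1) The dynamics approaches marginally stable states. (2) It ages, and its response to any fixed early time vanishes, which is called weak long-term memory. (3) For all $T>T_{\rm MCT}$, the energy tends to the same threshold $E_{th}$.

Folena, Franz and Ricci-Tersenghi [3] integrated the dynamical equations of a mixed model and found that (3) fails slightly above $T_{\rm MCT}$. They also found that the known aging solutions [4] do not describe their data, a difficulty related to the loss of states under cooling [5]. Later numerical work supports persistent memory [6–8]. Asymptotic solutions have been proposed for $T=\infty$ [9], with finite $T$ left open.

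On the rigorous side, the dynamical equations were derived for random initial conditions in [10] and for Gibbs initial conditions in [11]. Energy bounds for Langevin dynamics appear in [12–14], and Sellke [13] proved that pure models reach the threshold in the low-temperature limit. The guarantees in these works hold uniformly over starting points, so they cannot detect the benefit of a thermalized start. Huang and Sellke [15] showed that Langevin dynamics from a disorder-independent start avoids stable minima on bounded time scales. To our knowledge, the effect found in [3] has not been proved in any model.

We prove it for the model of [3] and for two infinite families (Theorem 1). In particular, a pure model acquires this effect under an arbitrarily small admixture of any other interaction. We then determine, for all finite mixtures of degree at least three, exactly when (1) holds (Theorem 2). Theorem 3 shows why the search in [3] for a memorious aging solution could not succeed above $T_{\rm MCT}$, whatever the number of effective temperatures.

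Sec. II defines the model. Sec. III rewrites the dynamical equations as a deterministic gradient flow on a space of trees. Sec. IV contains the main result, whose core is a maximum principle. Sec. V treats state following, Sec. VI treats aging, and Sec. VII lists what remains open. Three appendices complete the proofs.

## II. Model definition

The Hamiltonian is a centered Gaussian function on the sphere $|\sigma|^2=N$, with covariance $Nf(\sigma\cdot\sigma'/N)$. Here
$$f(q)=\sum_{p=2}^P a_pq^p,\qquad a_p\ge0,\quad a_P>0,\quad P\ge3 .$$
The model is *pure* if $f$ is a monomial and *mixed* otherwise. Let $\beta=1/T\in[0,\infty)$.

Write $C$ for the correlation, $R$ for the response and $\mu$ for the radial reaction. Set $q_t=C(t,0)$ and $\Sigma(t,s)=f''(C(t,s))R(t,s)$. For $t\ge s$, the equations of the quench are
$$
\begin{aligned}
\partial_tC(t,s)&=-\mu(t)C(t,s)+\int_0^t\!\Sigma(t,u)C(u,s)\,du+\int_0^s\! f'(C(t,u))R(s,u)\,du+\beta f'(q_t)q_s,\\
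\partial_tR(t,s)&=-\mu(t)R(t,s)+\int_s^t\!\Sigma(t,u)R(u,s)\,du,\\
\mu(t)&=\int R\,[f'(C)+Cf''(C)]+\beta q_tf'(q_t),
\end{aligned}\tag{1}
$$
with $C$ symmetric and $C(t,t)=R(t,t)=1$. Throughout, $\int R\,h(C)$ means $\int_0^tR(t,s)h(C(t,s))\,ds$. The energy and the total response are
$$E(t)=-\beta f(q_t)-G_t,\qquad G_t=\int Rf'(C),\qquad \chi_t=\int R .$$

Dembo and Subag derive (1), and the uniqueness of its solution, for $T$ above the static transition, which includes $T\ge T_{\rm MCT}$ [11, Theorem 1.8(a), Proposition 1.10, Remark 1.11]. They take $N\to\infty$ for Langevin dynamics with a soft spherical constraint, then make the constraint hard and send the bath temperature to zero. Our theorems concern the solution of (1). We will see that $E(t)$ decreases to a limit $E_\infty$. Every strict upper bound on $E_\infty$ is therefore reached at a finite time.

Let $\gamma=\sqrt{f''(1)}$, so that the marginal radial reaction is $2\gamma$. As in [3], set
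$$y_0=\frac{\gamma}{f'(1)}-\frac1\gamma,\qquad E_{th}=-\frac{f'(1)}\gamma-y_0f(1),\qquad T_{\rm MCT}^2=\sup_{0<q<1}\frac{(1-q)f'(q)}q .$$
We also use
$$\chi_*(q)=\sqrt{\frac{1-q^2}{f'(1)}},\qquad \Theta(q)=\frac{\chi_*(q)f'(q)}{q},\qquad q_{\rm SF}=\sqrt{1-\frac{f'(1)}{f''(1)}},$$
$$T_{\rm SF}=\Theta(q_{\rm SF}),\qquad T_{\rm RS}=\sup_{0<q<1}\Theta(q).$$
Note that $\chi_*(q_{\rm SF})=1/\gamma$.

The ratio $qf''(q)/f'(q)$ is nondecreasing, strictly so in mixed models, and
$$\frac{q\,\Theta'(q)}{\Theta(q)}=\frac{qf''(q)}{f'(q)}-\frac1{1-q^2}. \tag{2}$$
Hence $\Theta'<0$ on $(q_{\rm SF},1)$, and also at $q_{\rm SF}$ if $f$ is mixed. Cauchy–Schwarz gives $f'(q)^2\le f'(1)f'(q^2)$. Thus $T_{\rm SF}\le T_{\rm RS}\le T_{\rm MCT}$, and the first inequality is strict in mixed models.

Finally, let $\rho=f'(1)/(f'(1)+f''(1))$ and $U(q)=f(q)-\rho qf'(q)$. The same monotonicity gives $U'\ge0$ on $[0,1]$, with $U'(1)=0$. Direct substitution shows
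$$-E(t)=\rho\mu(t)+\beta U(q_t)+\int R\,U'(C),\qquad -E_{th}=2\rho\gamma+y_0U(1).\tag{3}$$

## III. The dynamical equations as a gradient flow

Tree expansions of iterative algorithms are well known [16,17]. We use one to make the monotonicity of the energy and the positivity properties of (1) explicit.

Write $f'(q)=\sum_{k\ge1}c_kq^k$. Let $\mathcal T$ be the set of finite ordered rooted trees in which every internal vertex has some number $k$ of children with $c_k>0$. Let $e\in\ell^2(\mathcal T)$ be the basis vector of the one-vertex tree $\circ$. If the root of $\tau$ has subtrees $\tau_1,\dots,\tau_k$, define
$$\phi(x)_\tau=\sqrt{c_k}\,x_{\tau_1}\cdots x_{\tau_k},\qquad \phi(x)_\circ=0 .$$
Then $\langle\phi(x),\phi(y)\rangle=f'(\langle x,y\rangle)$. For $|x|=1$ and $L=D\phi(x)$, differentiation gives
$$L^*e=0,\qquad L^*\phi(y)=f''(\langle x,y\rangle)\,y,\qquad |Lz|^2=\gamma^2|z|^2+f'''(1)\langle x,z\rangle^2.\tag{4}$$

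Consider the function
$$F(x)=\beta f(x_\circ)+\langle x,\phi(x)\rangle,\qquad \nabla F=\beta f'(x_\circ)e+\phi(x)+L^*x ,$$
and its gradient ascent on the unit sphere:
$$\dot x_t=\nabla F(x_t)-\mu(t)x_t,\qquad \mu(t)=\langle x_t,\nabla F(x_t)\rangle,\qquad x_0=e .$$
The vector field is a continuous polynomial, so the flow exists for all times. All coordinates stay nonnegative, because $\nabla F$ preserves the nonnegative cone.

Set $C(t,s)=\langle x_t,x_s\rangle\in[0,1]$ and define $R$ by the second line of (1). The function $h(t,s)=e^{\int_s^t\mu}R(t,s)$ solves
$$\partial_th(t,s)=\int_s^tf''(C(t,u))h(t,u)h(u,s)\,du .$$
Iteration expresses $h$ as a series with nonnegative terms, increasing in the kernel $f''(C)$; see also [18]. For a constant kernel $g^2$, the sum is the moment generating function of the semicircle law $\nu_g$ on $[-2g,2g]$. The series therefore converges, and $R>0$. Moreover, if $\mu\le m$ and $f''(C)\ge g^2$ for all times in $[s,t]$, then
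$$R(t,s)\ge r_{m,g}(t-s),\qquad r_{m,g}(\ell):=e^{-m\ell}\int e^{\lambda\ell}\,\nu_g(d\lambda).\tag{5}$$
The function $r_{m,g}$ is unbounded when $m<2g$, and $\int_0^\infty r_{2g,g}=1/g$.

Define
$$\mathcal Dy(t)=\dot y_t+\mu(t)y_t-\int_0^t\Sigma(t,s)y_s\,ds .$$
Variation of constants gives $y_t=R(t,0)y_0+\int_0^tR(t,s)\mathcal Dy(s)\,ds$.

**Lemma 1.** *The functions $C,R,\mu$ just defined solve (1), and $E(t)=-F(x_t)$. Moreover,*
$$x_t=q_te+\int_0^tR(t,s)\phi(x_s)\,ds,\qquad q_t=R(t,0)+\beta\int_0^tR(t,s)f'(q_s)\,ds.\tag{6}$$

*Proof.* Let
$$y_t=R(t,0)e+\int_0^tR(t,s)[\phi(x_s)+\beta f'(q_s)e]\,ds .$$
Then $\mathcal Dy=\phi(x_t)+\beta f'(q_t)e$. By (4), $L_t^*y_t=\int_0^t\Sigma(t,s)x_s\,ds$, where $L_t=D\phi(x_t)$. The difference $d=x-y$ therefore solves $\mathcal Dd=L_t^*d$ with $d_0=0$, and Gronwall's lemma gives $d=0$. This proves (6), together with
$$\mathcal Dx=\phi(x_t)+\beta f'(q_t)e .$$
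Taking inner products with $x_s$ and $x_t$, and using (6), gives the equations for $C$ and $\mu$. Finally, $\langle x_t,\phi(x_t)\rangle=G_t$. ∎

In particular, $\dot E=-|\dot x|^2$. Since $F$ is bounded on the sphere, $E_\infty$ exists. We will also use
$$C(t,s)\ge q_tq_s,\qquad R(t,s)\le C(t,s)\le1,\qquad R(t,0)\ge R(t,s)R(s,0),\tag{7}$$
$$\chi_t\ge\chi_*(q_t),\qquad G_t\le f'(1)\chi_*(q_t).\tag{8}$$
The first inequality in (7) follows from nonnegativity of the coordinates. For the other two, apply variation of constants from time $s$ to $C(\cdot,s)$ and $R(\cdot,0)$; the source terms are nonnegative. The bounds (8) hold because $\int_0^tR(t,s)\phi(x_s)\,ds$ has squared norm $1-q_t^2$, while $|\phi(x_s)|^2=f'(1)$.

Call $t$ a *record time* if $q_t=\min_{s\le t}q_s$. By (6),
$$q_t>\beta\chi_tf'(q_t)\qquad\text{at every record time.}\tag{9}$$

**Lemma 2.** *We have $\dot x_t\to0$. If $t_n\to\infty$ and $\mu(t_n)\to m$, then $m\ge2\gamma$. If $m=2\gamma$, then $\limsup q_{t_n}\le q_{\rm SF}$ and, for every $\eta>0$,*
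$$\liminf_n\int_0^{t_n}R(t_n,s)\,\mathbf 1\{C(t_n,s)\ge1-\eta\}\,ds\ge1/\gamma .$$

*Proof.* The velocity is square integrable and Lipschitz in time, so it tends to zero. On a window $[t_n-\ell,t_n]$ of fixed length we then have $C\to1$ and $\mu\to m$ uniformly. By (5), $\liminf R(t_n,t_n-\ell)\ge r_{m,\gamma}(\ell)$. Since $R\le1$, this forces $m\ge2\gamma$.

If $m=2\gamma$, Fatou's lemma gives the displayed bound. Hence $\liminf G_{t_n}\ge f'(1)/\gamma$, and (8) gives the bound on $q_{t_n}$. ∎

## IV. Relaxation below the threshold

**Theorem 1.**

*(a) Let $f=(q^3+q^4)/2$, so that $T_{\rm MCT}=0.80516\ldots$ and $E_{th}=-71/42=-1.69047\ldots$ Then $E_\infty<-1.6907$ for all $T\le0.807$. At $T=T_{\rm MCT}$ we have $E_\infty<-1.6926$.*

*(b) Fix $P\ge p\ge3$. There are $c,\varepsilon_0>0$ with the following property. Let $f=q^p+\varepsilon g$, where $0<\varepsilon\le\varepsilon_0$ and $g$ is a convex combination of the monomials $q^s$ with $2\le s\le P$, $s\ne p$. Then*
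$$E_\infty\le E_{th}-c\varepsilon\qquad\text{for }T_{\rm MCT}\le T\le T_{\rm MCT}+c\varepsilon .$$

*(c) Fix a nonzero polynomial $g$ with nonnegative coefficients and $g(0)=g'(0)=0$, and let $f=g+q^p$. As $p\to\infty$, we have $T_{\rm MCT}\to\max\{e^{-1/2},T_{\rm MCT}(g)\}$. For each fixed $T$,*
$$\limsup_{p\to\infty}\,(E_\infty-E_{th})\le-\Big(\frac1T-1\Big)g(1).$$

The semi-empirical onset temperature of [3] is $q_{\rm SF}^k/y_0$, where $k$ is the lowest degree in $f$. In (c) it tends to $1$. So when $T_{\rm MCT}(g)<1$, part (c) covers the whole predicted window in this limit. If $T_{\rm MCT}(g)\le e^{-1/2}$, the window extends to $\sqrt e\,T_{\rm MCT}$.

We prove (a) here, (b) in App. A and (c) in App. B.

The idea is to watch the ratio $\chi_t/(1-q_t)$, which starts at $+\infty$. At the first time it reaches a level $\kappa$, a maximum principle bounds the energy. If it never reaches that level, the overlap stays large, and (3) bounds the energy instead.

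**Proposition 1.** *Suppose that $\kappa>0$, $a\in(0,1)$ and $\theta\in[0,1]$ satisfy*
$$\beta\kappa(1-a)f'(a)\ge a,\qquad (1-\theta)[f'(1)-f'(c)]\le\theta(1-c)f''(c)\quad(a^2\le c\le1).\tag{10}$$
*Set $b=(\kappa^2f'(1)-1)/(\kappa^2f'(1)+1)$ and*
$$\Phi(q)=\beta\big[f(q)+\theta(1-q)f'(q)\big]+(1-\theta)\kappa(1-q)f'(1)+\theta/\kappa .$$
*Then*
$$-E_\infty\ge\min\Big\{2\rho\gamma+\beta U(a),\ \inf_{a<q\le b}\Phi(q)\Big\}.$$

*Proof.* Let $Z_t=\chi_t-\kappa(1-q_t)$. At time zero, $\dot\chi=1$ and $\dot q=0$, so $Z_t>0$ for small $t>0$.

As long as $Z\ge0$, we have $q_t>a$. Indeed, at a first time with $q_t=a$, inequality (9) would give
$$a>\beta\chi_tf'(a)\ge\beta\kappa(1-a)f'(a)\ge a .$$
If $Z_t>0$ for all $t>0$, then (3) and Lemma 2 give $-E_\infty\ge2\rho\gamma+\beta U(a)$.

Otherwise, let $t>0$ be the first positive zero of $Z$, and write $q=q_t$. From (1),
$$\mathcal D\chi=1,\qquad \mathcal Dq=\beta f'(q),\qquad \mathcal D1=\beta qf'(q)+\int R\,[f'(C)-(1-C)f''(C)].$$
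At this time $Z_t=0$ and $\dot Z_t\le0$, while $Z\ge0$ on $[0,t]$. Since $\Sigma\ge0$, it follows that $\mathcal DZ(t)\le0$. Equivalently,
$$\int R\,[f'(C)-(1-C)f''(C)]\ \ge\ \frac1\kappa+\beta(1-q)f'(q).\tag{11}$$

By (7), $C(t,s)\ge a^2$ for $s\le t$. The second condition in (10) then gives
$$f'(C)\ge(1-\theta)f'(1)+\theta\,[f'(C)-(1-C)f''(C)] .$$
Integrate against $R$, and use (11) and $\chi_t=\kappa(1-q)$. The result is $-E(t)\ge\Phi(q)$.

Finally, $\kappa(1-q)=\chi_t>0$ and $\chi_t\ge\chi_*(q)$ together force $q\le b$. The claim follows because $E$ is nonincreasing. ∎

*Proof of Theorem 1(a).* Here $f'(1)=7/2$, $\gamma=3$ and $\rho=0.28$. Choose
$$\kappa=3/2,\qquad \theta=5/8,\qquad a=0.76 .$$
Then $b=55/71<0.775$.

The first condition in (10) reads $T\le0.826272$. The second reduces to $24c^2+4.5c\ge10.5$, which holds for $c\ge a^2=0.5776$. Both bounds in Proposition 1 increase with $\beta$, so we evaluate them at $\beta=1/0.807<1.24$.

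For the first bound,
$$2\rho\gamma+\beta U(a)=1.68+\beta(0.08a^3-0.06a^4)>1.698 .$$
For the second,
$$\Phi(q)=\beta\Big[f(q)+\tfrac58(1-q)f'(q)\Big]+\tfrac{63}{32}(1-q)+\tfrac5{12}.$$
At $q=0.775$ we have $f=0.413117\ldots$, $f'=1.831906\ldots$ and $f''=5.92875$. On $[0.76,0.775]$, therefore,
$$\Phi'\le1.24\Big[\tfrac38(1.832)+\tfrac58(0.24)(5.929)\Big]-\tfrac{63}{32}<0 .$$
Hence, for every $T\le0.807$,
$$\inf_{a<q\le b}\Phi(q)\ \ge\ \frac{0.67072}{0.807}+0.85963\ >\ 1.6907 .$$
At $T=T_{\rm MCT}$, use $\beta=1/0.8052<1.242$ instead. The derivative is still negative, and the last bound becomes $0.67072/0.8052+0.85963>1.6926$. ∎

## V. Marginal states and state following

The temperature $T_{\rm SF}$ was identified in [3] as the point where the replica symmetric state-following solution becomes marginal. We show that it is an exact transition of the dynamics.

**Theorem 2.** *Let $f$ be any mixture as in Sec. II. For $T<T_{\rm RS}$, let $q_T$ be the largest solution of $\Theta(q)=T$ in $(0,1)$.*

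*(a) If $T<T_{\rm RS}$, then $C(t,0)>q_T$ for all $t$.*

*(b) If $T<T_{\rm SF}$, then $x_t$ converges exponentially fast. With $\chi=\chi_*(q_T)$,*
$$C(t,0)\to q_T,\qquad E_\infty=-\beta f(q_T)-\chi f'(1),\qquad \mu(t)\to\frac1\chi+\chi\gamma^2>2\gamma .$$

*(c) If $T\ge T_{\rm SF}$, including $T=\infty$, then $\mu(t)\to2\gamma$.*

In particular, every mixed model has a nonempty interval $T_{\rm SF}\le T<T_{\rm RS}$ in which the solution of (1) is asymptotically marginal and keeps a positive overlap with its initial condition.

The proof uses the following lemma, proved in App. C.

**Lemma 3.** *Suppose $t_n\to\infty$ and $\mu(t_n)\to m>2\gamma$. Then $T<T_{\rm SF}$, and a subsequence of $x_{t_n}$ converges to the unique solution of*
$$x=q_Te+\chi\phi(x),\qquad \chi=\chi_*(q_T).$$
*This point is an exponentially attracting equilibrium of the flow, and $m=1/\chi+\chi\gamma^2$.*

*Proof of Theorem 2.* At any record time, (8) and (9) give $\Theta(q_t)<T$. So $q_t$ never reaches $q_T$, which proves (a).

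If $T<T_{\rm SF}$, then $q_T>q_{\rm SF}$. By (a) and Lemma 2, every limit point of $\mu(t)$ exceeds $2\gamma$. Lemma 3 then gives (b).

If $T\ge T_{\rm SF}$, Lemma 3 excludes limit points above $2\gamma$, and Lemma 2 excludes those below. This proves (c). ∎

## VI. Which aging solutions are possible

The memorious solutions of [3,4] keep a positive overlap with the initial condition, while the response to early times vanishes. Above $T_{\rm MCT}$ these two properties are incompatible.

**Theorem 3.** *Let $f$ be any mixture as in Sec. II, and let $T>T_{\rm MCT}$. If $\inf_tC(t,0)>0$, then $R(t,0)$ does not tend to zero.*

The proof tracks the best overlap that can be extracted from the late trajectory. A similar idea underlies lower bounds for first-order estimation algorithms [19].

*Proof.* Suppose that $q_t\ge a>0$ for all $t$, and that $R(t,0)\to0$. For a nonzero finite positive measure $\alpha$ with compact support, put $x_\alpha=\int x_t\,\alpha(dt)$ and $q_\alpha=\langle x_\alpha,e\rangle$. Define
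$$r(t_0)=\sup\big\{q_\alpha^2/|x_\alpha|^2:\ \operatorname{supp}\alpha\subset[t_0,\infty)\big\}.$$
This function decreases to a limit $r\in[a^2,1]$.

For $\alpha$ supported in $[t_0,\infty)$, we claim that
$$\Big(\int q_t^k\,d\alpha\Big)^2\le r(t_0)^k\iint C^k\,d\alpha\,d\alpha .$$
To see this, expand $C^{k-1}$ in tree coordinates. Apply the definition of $r(t_0)$ to each nonnegative measure $(x_t)_{\tau_1}\cdots(x_t)_{\tau_{k-1}}\,\alpha(dt)$, and sum. This gives
$$r(t_0)\iint C^k\,d\alpha\,d\alpha\ge\iint C(t,s)^{k-1}q_tq_s\,\alpha(dt)\,\alpha(ds),$$
and the claim follows by induction. Cauchy–Schwarz in $k$ then yields
$$\int f'(q_t)\,d\alpha\le\sqrt{f'(r(t_0))}\ \Big|\int\phi(x_t)\,d\alpha\Big|.\tag{12}$$

Now take $\alpha$ supported in $[t_1,\infty)$, with $t_1>t_0$. Set $\tilde\alpha(s)=\int R(t,s)\,\alpha(dt)$, where $R(t,s)=0$ for $s>t$. By (6),
$$u_\alpha:=x_\alpha-q_\alpha e=\int_0^\infty\tilde\alpha(s)\phi(x_s)\,ds,\qquad q_\alpha=\tilde\alpha(0)+\beta\int_0^\infty\tilde\alpha(s)f'(q_s)\,ds .$$
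By (7), $R(t,s)\le R(t,0)/R(s,0)$, which tends to zero uniformly for $s\le t_0$. The total mass of $\alpha$ is at most $q_\alpha/a$. So the first term of $q_\alpha$ and the times $s\le t_0$ contribute $o(1)q_\alpha$ as $t_1\to\infty$, uniformly in $\alpha$.

Apply (12) to the remaining times. Since all coordinates are nonnegative, we obtain
$$(1-o(1))\,q_\alpha\le\beta\sqrt{f'(r(t_0))}\ |u_\alpha| .$$
Square, divide by $|x_\alpha|^2=q_\alpha^2+|u_\alpha|^2$, and take the supremum over $\alpha$. Letting $t_1\to\infty$ and then $t_0\to\infty$ gives
$$r\le\beta^2(1-r)f'(r).$$
Since $r>0$, this contradicts $T>T_{\rm MCT}$. ∎

We say that the dynamics is *of CK type* if three conditions hold:

1. $R(t,0)\to0$.
2. $C(t,0)$ has a limit, which may be positive.
3. Along some sequence $t_n\to\infty$, the image of $R(t_n,s)\,ds$ under $s\mapsto C(t_n,s)$ converges weakly to a finite measure $\bar\chi\,\delta_1+X(c)\,dc$ on $[0,1]$, with $X$ nondecreasing.

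Here $X$ is the fluctuation-dissipation ratio. The definition allows any number of effective temperatures, or a continuum of them.

**Corollary.** *If $T>T_{\rm MCT}$ and the dynamics is of CK type, then $E_\infty\ge E_{th}$. Hence, for $T>T_{\rm MCT}$, the dynamics is not of CK type wherever Theorem 1 gives $E_\infty<E_{th}$.*

*Proof.* Theorem 3 gives $q_t\to0$, and Theorem 2 gives $\mu\to2\gamma$. By Lemma 2, $\bar\chi\ge1/\gamma$. The equation for $\mu$ therefore implies
$$\int_0^1(cf'(c))'X(c)\,dc\le2\gamma-\frac{f'(1)+f''(1)}\gamma=y_0f'(1).$$
The function $U'(c)/(cf'(c))'$ is nonincreasing, while $X$ is nondecreasing. Chebyshev's integral inequality for the probability measure $(cf'(c))'\,dc/f'(1)$ gives $\int_0^1U'X\le y_0U(1)$. Now (3) gives
$$-E_\infty=2\rho\gamma+\int_0^1U'X\le-E_{th}.\qquad∎$$

## VII. Discussion and perspectives

Relaxation below the threshold from the ergodic phase is a property of the mean-field equations themselves, and needs no activated processes. It occurs in the model where it was first observed, and in every sufficiently weak mixture around a pure model with $p\ge3$. In these cases the dynamics still becomes marginal. Thus marginality survives mixing, while the rest of the CK scenario does not.

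Three questions remain open.

First, we do not prove that $C(t,0)$ stays positive above $T_{\rm MCT}$. If the plateau measured in [7] persists, Theorem 3 shows that an asymptotic solution must include a non-vanishing response to the initial condition.

Second, we do not determine $E_\infty$ at $T=\infty$. If that quench is of CK type, as predicted for the $(3+4)$ model in [9], then the Corollary and Theorem 1(a) imply that the inherent structure energy varies within the ergodic phase.

Third, our windows are lower bounds on the range of the effect. For the $(3+4)$ model, the window is much narrower than the estimate $T_{\rm onset}\approx0.91$ of [3]. We do not decide whether the onset is a sharp transition.

## Appendix A: Weakly mixed models

We prove Theorem 1(b). Assume $T_{\rm MCT}\le T\le T_{\rm MCT}+\varepsilon$. All estimates are uniform in $g$ and $T$. Write
$$b=q_{\rm SF},\qquad b_0=\sqrt{\frac{p-2}{p-1}},\qquad F_*(q)=\beta f(q)+f'(1)\chi_*(q).$$
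Steps 1–3 show that
$$-E_\infty\ge F_*(b)-o(\varepsilon),\tag{A1}$$
and Step 4 compares this bound with the threshold.

Suppose first that $q_t>b$ for all $t$. Then (3) and Lemma 2 give
$$-E_\infty\ge2\rho\gamma+\beta U(b)=F_*(b)+\rho y_0f'(1)(1-T_{\rm SF}/T)\ge F_*(b).$$
We may therefore assume that $q_t$ reaches $b$. Let $t_1<t_2$ be the first times at which it equals $b+\sqrt\varepsilon$ and $b$, respectively.

**Step 1: little energy is dissipated in $[t_1,t_2]$.** At $\varepsilon=0$, the function $\Theta$ has its maximum at $q_{\rm SF}=b_0$, with value $T_{\rm MCT}$. Consequently, on $[b,b+\sqrt\varepsilon]$,
$$\psi(q):=q-\beta\chi_*(q)f'(q)=q\,(1-\Theta(q)/T)=O(\varepsilon).$$
Since $F_*'=-\psi/\chi_*$, we have $F_*(q)=F_*(b)+O(\varepsilon^{3/2})$ on this interval.

At time $t_1$, with $q=q_{t_1}$, the equations give
$$0\ge\dot q=-qG+\beta(1-q^2)f'(q)+\int_0^{t_1}\Sigma(t_1,s)[q_s-qC(t_1,s)]\,ds .$$
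The integral is nonnegative. Hence $G\ge f'(1)\chi_*(q)(1-\psi(q)/q)$, and $F(x_{t_1})\ge F_*(b)-O(\varepsilon)$. On the other hand, (8) gives $F(x_{t_2})\le F_*(b)$. Therefore
$$\int_{t_1}^{t_2}|\dot x_s|^2\,ds=O(\varepsilon).\tag{A2}$$

**Step 2: a time at which the flow is slow.** At a record time $t\in[t_1,t_2]$, equation (6) can be written as
$$\psi(q_t)=R(t,0)+\beta\int_0^tR(t,s)[f'(q_s)-f'(q_t)]\,ds+\beta f'(q_t)[\chi_t-\chi_*(q_t)].\tag{A3}$$
All three terms are nonnegative, so each is $O(\varepsilon)$.

Fix a large $\ell$. Since $\mu$ is bounded by a constant $K_0$, we have $R(t,s)\ge e^{-K_0(t-s)}$. The first term of (A3) then forces $t\ge\ell+1$ for small $\varepsilon$. Restricting the second term to $s\in[t-\ell-1,t-\ell]$ gives
$$\min_{s\le t-\ell}q_s-q_t=O_\ell(\varepsilon).$$

Start from $s_0=t_2$. Let $s_{j+1}$ be the first time at which $q$ attains its minimum over $[0,s_j-\ell]$. Each $s_j$ is a record time, and each step raises $q$ by $O_\ell(\varepsilon)$. So at least $c_\ell/\sqrt\varepsilon$ of the nonoverlapping intervals $[s_j-\ell,s_j]$ lie in $[t_1,t_2]$, for some $c_\ell>0$.

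By (A2), one of them has dissipation $O_\ell(\varepsilon^{3/2})$. Call its right endpoint $t$. Then
$$|x_s-x_t|=O_\ell(\varepsilon^{3/4})\qquad(t-\ell\le s\le t).\tag{A4}$$

**Step 3: the energy at this time.** Write $q=q_t$ and $\chi=\chi_t$. By (A3), $\chi=\chi_*(q)+O(\varepsilon)=1/\gamma+o(1)$. It follows that
$$\mu(t)\le\chi[f'(1)+f''(1)]+\beta qf'(q)=\frac1{\chi_*(q)}+\gamma^2\chi_*(q)+O(\varepsilon)=2\gamma+o(1).$$
By (A4), the bound $\mu\le2\gamma+o(1)$ holds throughout $[t-\ell,t]$. So (5) accounts for almost all of $\chi$:
$$\int_0^{t-\ell}R(t,s)\,ds\le\eta_\ell+o(1),\qquad \eta_\ell:=\int_\ell^\infty r_{2\gamma,\gamma}\ \xrightarrow[\ell\to\infty]{}\ 0 .$$

Define
$$w=\int_0^tR(t,s)[\phi(x_s)-\phi(x_t)]\,ds,\qquad W=\int_0^tR(t,s)|\phi(x_s)-\phi(x_t)|^2\,ds .$$
By (6),
$$|w|^2=1-q^2-2\chi G_t+\chi^2f'(1),\qquad W=2[\chi f'(1)-G_t].\tag{A5}$$
Thus $\chi W=|w|^2+O(\varepsilon)$, with a constant independent of $\ell$.

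Split $w$ at time $t-\ell$. Use (A4) on the recent part and Cauchy–Schwarz on the rest:
$$|w|\le O_\ell(\varepsilon^{3/4})+\sqrt{(\eta_\ell+o(1))\,W}.$$
For large $\ell$, these relations imply $|w|^2\le K\eta_\ell\varepsilon+o(\varepsilon)$, with $K$ independent of $\ell$.

Finally, (A5) and the arithmetic-geometric mean inequality give
$$G_t\ge f'(1)\chi_*(q)-\frac{|w|^2}{2\chi}.$$
Letting $\varepsilon\to0$ and then $\ell\to\infty$ proves (A1).

**Step 4: comparison with the threshold.** We have
$$F_*(b)+E_{th}=y_0f(1)\Big(\frac{T_*}T-1\Big),\qquad T_*:=\frac{f(b)}{y_0f(1)}=\frac{f(b)f'(1)}{b^2\gamma f(1)} .$$
At $\varepsilon=0$, $T_*=T_{\rm MCT}$, and the supremum defining $T_{\rm MCT}^2$ is attained only at $b_0^2$.

The first derivatives in $\varepsilon$ are linear in $g$, so consider $g=q^s$. With $\omega=b_0^{s-p}$, differentiation at $\varepsilon=0$ gives
$$\partial_\varepsilon\log T_*=\frac s{2p}+\omega-1,\qquad \partial_\varepsilon\log T_{\rm MCT}=\frac{s\,\omega^2}{2p}.$$
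Their difference is
$$\frac{(1-\omega)\,[h(s)-h(p)]}{2p},\qquad h(s)=s(1+b_0^{s-p}).$$
Put $\lambda=-\log b_0$. Then $p\lambda\le p/(2(p-2))\le3/2$, and
$$h'(s)=1+e^{p\lambda}e^{-s\lambda}(1-s\lambda)\ge1-e^{p\lambda-2}>0 .$$
Both factors in the difference thus have the sign of $s-p$, so it is positive for every $s\ne p$.

Hence $T_*\ge T_{\rm MCT}+c'\varepsilon$ for some $c'>0$, uniformly in $g$. Together with (A1), this proves Theorem 1(b). ∎

## Appendix B: Widely separated interactions

We prove Theorem 1(c). As $p\to\infty$, we have $\gamma/p\to1$, $y_0\to1$ and $-E_{th}\to2+g(1)$.

The supremum of $p(1-q)q^{p-2}$ tends to $1/e$. This function tends to zero uniformly away from $q=1$, whereas $(1-q)g'(q)/q$ vanishes at $q=1$. This gives the limit of $T_{\rm MCT}$.

It remains to show that $\liminf(-E_\infty)\ge M:=2+\beta g(1)$. We may restrict to those $p>\deg g$ for which $-E_\infty\le M$. For these, the total dissipation is at most $M$.

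Fix $\eta\in(0,1)$, and choose $\ell$ with $r_{2-2\eta,\,1-\eta/2}(\ell)>1$. Among the first $n$ consecutive time intervals of length $\ell/\gamma$, one has dissipation at most $M/n$. On that interval, $1-C\le\ell M/(2n\gamma)$. For $n$ large, independently of $p$, it follows that
$$f''(C)\ge\gamma^2[1-p(1-C)]\ge\gamma^2(1-\eta/2)^2 .$$
If $\mu\le(2-2\eta)\gamma$ held throughout the interval, (5) would give $R>1$, contrary to (7). So $\mu(t)>(2-2\eta)\gamma$ at some time $t\le n\ell/\gamma$.

At this time, $1-q_t\le tM/2\to0$. Since $f'(c)+cf''(c)\le pf'(c)$,
$$-E(t)\ge\frac{\mu(t)}p+\beta\Big[g(q_t)-\frac{q_tg'(q_t)}p\Big]\ge2-2\eta+\beta g(1)-o(1).$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix C: Stable limit points

We prove Lemma 3. The compactness step uses a perturbation-and-continuity idea, in the spirit of the arguments against stable minima in [15].

**Compactness.** Let $|\tau|$ be the number of internal vertices of $\tau$. For $\lambda\in[0,1]$, let $A$ be the diagonal operator with entries $A_\tau=1-\lambda^{|\tau|}$. At $x=x_t$, put $\Delta=\langle x,Ax\rangle$.

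If the root of $\tau$ has subtrees $\tau_i$, then $A_\tau=1-\lambda\prod_i(1-A_{\tau_i})$. In particular $A_\tau\ge A_{\tau_i}$, and
$$\sum_iA_{\tau_i}\le A_\tau+\sum_{i<j}A_{\tau_i}A_{\tau_j}\le A_\tau+\sum_{i<j}\sqrt{A_\tau A_{\tau_i}A_{\tau_j}} .$$
Multiply by $x_\tau\phi(x)_\tau\ge0$ and sum over $\tau$. Cauchy–Schwarz gives
$$\langle x,LAx\rangle\le\langle Ax,\phi(x)\rangle+K\Delta^{3/2},$$
where $K>0$ depends only on $f$. Also,
$$\langle\phi(x),A\phi(x)\rangle=f'(1)-\lambda f'(1-\Delta)\le\gamma^2\Delta+(1-\lambda)f'(1).$$
Hence $\langle Ax,\phi(x)\rangle\le\gamma\Delta+\sqrt{\Delta(1-\lambda)f'(1)}$.

Take the inner product of the flow equation with $Ax$, using $Ae=0$ and $|Ax|\le\sqrt\Delta$. We obtain
$$(\mu-2\gamma-K\sqrt\Delta)\sqrt\Delta\le|\dot x|+2\sqrt{(1-\lambda)f'(1)} .\tag{C1}$$

Choose $\eta>0$ such that $\mu(t_n)\ge2\gamma+2\eta$ for large $n$. For large $n$ and $\lambda$ close to $1$, the right side of (C1) is smaller than $\eta^2/K$. The value $K\sqrt\Delta=\eta$ is then impossible. Since $\Delta$ is continuous in $\lambda$ and vanishes at $\lambda=1$, we have $K\sqrt\Delta<\eta$ throughout this range. Therefore
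$$\eta\sqrt\Delta\le|\dot x_{t_n}|+2\sqrt{(1-\lambda)f'(1)} .$$
Taking $\lambda=1-1/k$ shows that
$$\limsup_n\sum_{|\tau|>k}(x_{t_n})_\tau^2=O(1/k).$$
Only finitely many trees have $|\tau|\le k$. So a subsequence converges in norm to a unit vector $x$, and $\nabla F(x)=mx$.

**Identification of the limit.** Write $q=x_\circ$. Choose $\chi\in(0,1/\gamma)$ with $m=1/\chi+\chi\gamma^2$, and put
$$w=x-\chi\phi(x)-\chi\beta f'(q)e .$$
By (4) and the equation $\nabla F(x)=mx$, we have $w=\chi L^*w$. Thus $\langle w,z\rangle=\chi^n\langle w,L^nz\rangle$ for every $z$ and $n$.

The vector $L^nz$ is supported on trees with $|\tau|\ge n$, so $|\langle x,L^nz\rangle|\le o(1)|L^nz|$. By (4),
$$|L^{n+1}z|\le(\gamma+o(1))|L^nz| .$$
Since $\chi\gamma<1$, this forces $w=0$.

Consequently $q=\chi\beta f'(q)$ and $\chi=\chi_*(q)$. As $0<\chi<1/\gamma$, we get $q_{\rm SF}<q<1$ and $\Theta(q)=T$. By (2), $T<T_{\rm SF}$ and $q=q_T$. The equation $x=qe+\chi\phi(x)$ determines every coordinate of $x$ by induction on $|\tau|$.

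**Stability.** Let $z\perp x$. We have
$$\langle x,D^2\phi(x)[z,z]\rangle=\chi f'''(1)\langle x,z\rangle^2=0 .$$
The Hessian of $F$ on the sphere is therefore
$$2\langle z,Lz\rangle+\beta f''(q)z_\circ^2-m|z|^2=-\frac{|y|^2}\chi+\beta f''(q)z_\circ^2,\qquad y:=z-\chi Lz .$$
By (4), $y\perp x$, $y_\circ=z_\circ$ and $|y|\ge(1-\chi\gamma)|z|$. The first two facts give $z_\circ^2\le(1-q^2)|y|^2$. So the Hessian is at most
$$-\frac1\chi\Big[1-(1-q^2)\frac{qf''(q)}{f'(q)}\Big](1-\chi\gamma)^2|z|^2 .$$
The bracket is positive by (2), since $q>q_{\rm SF}$. The Hessian is uniformly negative definite, and $x$ is exponentially attracting. ∎
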